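# EXACT OUTLIER REJECTION FOR LARGE DIMENSIONAL GAUSSIAN DATA WITH GENERIC EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ samples of dimension $N$, with $N/n\to c\in(0,\infty)$. Of these, $m$ are complex Gaussian with an unknown covariance $\mathbf C_N$ of trace $N$ and bounded spectrum. The others, a limiting fraction $\varepsilon<1/2$, are outliers. Suppose that the eigenvectors of $\mathbf C_N$ are uniformly distributed, and that the outliers are independent of them and of the Gaussian samples, but otherwise arbitrary. We give a polynomial-time rule which, with probability tending to one, removes every outlier and no other sample once the variance $\delta$ of the eigenvalues of $\mathbf C_N$ satisfies $\liminf m\delta^2/\log n>8$. The resulting estimator then equals the outlier-free sample covariance matrix. The constant is optimal: if $\varepsilon>0$, $\|\mathbf C_N-\mathbf I_N\|\to0$ and $\limsup m\delta^2/\log n<8$, no rule can identify white Gaussian outliers. The guarantee follows from a result for deterministic $\mathbf C_N$ and deterministic outliers, under a separation condition on their Rayleigh quotients.

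*Index Terms*— Robust estimation, outliers, exact recovery, random matrix theory.

## 1. INTRODUCTION

Random matrix theory supplies detectors and estimators that remain accurate when the number $n$ of samples is comparable to their dimension $N$. Most are calibrated on the sample covariance matrix (SCM) of clean data, and a few outliers can invalidate this calibration. The customary protection is an M-estimator of scatter [1, 2].

Morales-Jimenez, Couillet and McKay [3, 4] analyzed Maronna's estimator with outliers in this regime. Their benchmark was the *oracle*, that is, the SCM of the model-fitting samples alone. They found that outliers are reweighted rather than removed, and that attenuating outliers of ordinary norm requires a covariance far from the identity. They also found that repeated outliers, or outliers aligned with dominant eigenvectors, can be amplified.

These findings leave open whether the oracle itself is attainable, and how much correlation this takes. Worst-case theory is discouraging. A fraction $\varepsilon$ of outliers forces a spectral norm error of order $\varepsilon$ [5], and statistical query bounds suggest that efficient algorithms need nearly $N^2$ samples [6]. Both lower bounds, however, use outliers tailored to the unknown covariance. The closest positive results assume more structure. Coherence pursuit [7] separates outliers from data lying in a low dimensional subspace. Kernel methods achieve nontrivial clustering of finitely many Gaussian classes whose covariances are at squared Frobenius distance of order $\sqrt N$ [8].

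In this work we take Gaussian model-fitting data with bounded spectrum, and a limiting fraction of outliers below one half. Our findings are as follows.

(i) A polynomial-time rule returns the oracle exactly, provided the outliers are deterministic and their Rayleigh quotients avoid one interval of width of order $\sqrt{\log n/n}$. Their norms and mutual alignment are unrestricted.

(ii) If the eigenvectors are uniformly distributed, every configuration of outliers chosen independently of the eigenvectors and the data is rejected, once the eigenvalue variance exceeds $\sqrt{8\log n/m}$ by a fixed factor. A vanishing amount of correlation is therefore enough.

(iii) For covariances approaching the identity and a positive fraction of outliers, no method succeeds below this threshold, even against white noise. The worst such outliers thus have the same threshold as white noise, and efficient computation costs nothing.

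Several ideas come from earlier work. Applying robust mean estimation to the rows of a similarity matrix is due to [9], and we use the filter of [10], whose validity up to one half of outliers is shown in [11]. Refining a rough classification, and proving a converse by exchanging two labels, are standard in community detection [12, 13]; see [14] for graphs with outlying nodes. Those models have independent noise entries. Here the outliers control the dependence between the entries, and the likelihood is an integral over the unitary group.

## 2. PROBLEM STATEMENT

We observe $\mathbf Y\in\mathbb C^{N\times n}$. The columns indexed by an unknown set $\mathcal I$, of unknown size $m=(1-\varepsilon_n)n$, are the model-fitting samples $\mathbf y_i=\mathbf C_N^{1/2}\mathbf x_i$, with $\mathbf x_i$ i.i.d. $\mathcal{CN}(0,\mathbf I_N)$. The other columns are nonzero outliers $\mathbf a_j$. The oracle is
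$$\hat{\mathbf S}_N=\frac1n\sum_{i\in\mathcal I}\mathbf y_i\mathbf y_i^\dagger .$$

**Assumption 1** *As $N,n\to\infty$, $N/n\to c\in(0,\infty)$ and $\varepsilon_n\to\varepsilon\in[0,1/2)$.*

**Assumption 2** *$\mathbf C_N\succ0$, $\operatorname{tr}\mathbf C_N=N$ and $\limsup_N\|\mathbf C_N\|<\infty$.*

Let $\mathbf u_j$ be the $j$-th column of $\mathbf Y$ divided by its norm. Define
$$\delta=\frac1N\operatorname{tr}(\mathbf C_N-\mathbf I_N)^2,\qquad \lambda=\frac1N\operatorname{tr}\mathbf C_N^2=1+\delta,\qquad \rho_j=\mathbf u_j^\dagger\mathbf C_N\mathbf u_j, \tag{1}$$
$$K_{ij}=N|\mathbf u_i^\dagger\mathbf u_j|^2\quad(i\ne j),\qquad K_{ii}=0. \tag{2}$$
The average of $K_{ij}$ over $i\in\mathcal I$ is close to the Rayleigh quotient $\rho_j$, which is close to $\lambda$ when $j\in\mathcal I$. The difficulty is to compute these averages precisely without knowing $\mathcal I$. With $R=\log\log n$, we use the following rule.

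1. *Screening.* Delete all $i$ such that $K_{ij}>\log^2n$ for some $j$. Then delete all $i$ for which the sum of $K_{ij}$ over the survivors $j$ of this first pass exceeds $Rn$. Call the remaining set $\mathcal V$. Put $\mathbf r_i=(K_{ij})_{j\in\mathcal V}$ and $\mathcal T=\mathcal V$.

2. *Robust averaging.* Set $w_i=1$ on $\mathcal T$ and $w_i=0$ elsewhere. Let $\boldsymbol\mu$ be the weighted mean of the $\mathbf r_i$, and let $\boldsymbol\Gamma=\sum_iw_i(\mathbf r_i-\boldsymbol\mu)(\mathbf r_i-\boldsymbol\mu)^{\mathsf T}$. While $\|\boldsymbol\Gamma\|>R^2n$, take a leading unit eigenvector $\mathbf v$ and put $\tau_i=(\mathbf v^{\mathsf T}(\mathbf r_i-\boldsymbol\mu))^2$. Multiply each $w_i$ by $1-\tau_i/\max\{\tau_l:w_l>0\}$, and update $\boldsymbol\mu$ and $\boldsymbol\Gamma$.

3. *Selection.* Let $\hat\lambda$ be the median of the entries of $\boldsymbol\mu$. Reset $\mathcal T=\{j\in\mathcal V:|\mu_j-\hat\lambda|\le\hat g/2\}$.

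Steps 2–3 are performed $\lceil\log n\rceil$ times; if all weights vanish, the output is arbitrary. The margin $\hat g$ is either prescribed or *automatic*, meaning $\hat g=\hat\lambda-1$. The estimator $\hat{\mathbf C}_N$ is $1/n$ times the sum of the outer products of the columns in the final set $\mathcal T$.

Each pass of step 2 sets a weight to zero, so at most $n\lceil\log n\rceil$ eigenvectors are computed. Only directions are used. The guarantees on $\mathcal T$ below therefore also hold for elliptical model-fitting data.

## 3. MAIN RESULTS

All proofs are in Appendix A. We write w.h.p. for "with probability tending to one".

**Theorem 1 (Exact Rejection)** *Let Assumptions 1–2 hold, with $\mathbf C_N$ and the outliers deterministic. Let $g=g_n>0$ be a bounded sequence such that*
$$\liminf\frac{mg^2}{\sigma^2\log n}>8,\qquad \sigma^2=\lambda^2+\frac m{N^2}\operatorname{tr}\mathbf C_N^2(\mathbf C_N-\lambda\mathbf I_N)^2. \tag{3}$$
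*Call an outlier $j$ disguised if $|\rho_j-\lambda|<g$ and $K_{jl}\le\log^2n$ for every other outlier $l$. Assume that at most $ng^2/\log n$ outliers are disguised. Use $\hat g=g$ or, if $g/\delta\to1$, the automatic margin.*

*Then w.h.p. $\mathcal T$ contains $\mathcal I$, and every outlier in $\mathcal T$ is disguised. In particular, if $|\rho_j-\lambda|\ge g$ for all outliers, then w.h.p.*
$$\hat{\mathbf C}_N=\hat{\mathbf S}_N. \tag{4}$$

The condition for (4) concerns each outlier separately, so outliers cannot hide one another. It is also two-sided, and so covers outliers aligned with dominant eigenvectors. Since (4) is an equality, every limit in distribution or in probability known for the oracle also holds for $\hat{\mathbf C}_N$.

A direction chosen without knowledge of the eigenvectors has Rayleigh quotient close to $1$, at distance $\delta$ from $\lambda$. This leads to our main result.

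**Theorem 2 (Correlation Threshold)** *Let Assumptions 1–2 hold with $\mathbf C_N=\mathbf U\boldsymbol\Lambda\mathbf U^\dagger$, where $\boldsymbol\Lambda$ is deterministic and $\mathbf U$ is a Haar unitary matrix independent of the $\mathbf x_i$.*

*(a) Let the outliers have any joint law, possibly depending on $\boldsymbol\Lambda$, and be independent of $(\mathbf U,(\mathbf x_i))$. If*
$$\liminf\frac{m\delta^2}{\log n}>8, \tag{5}$$
*then the rule with automatic margin gives $\mathcal T=\mathcal I$ and $\hat{\mathbf C}_N=\hat{\mathbf S}_N$ w.h.p.*

*(b) Let $\varepsilon>0$, $\|\boldsymbol\Lambda-\mathbf I_N\|\to0$ and $\limsup m\delta^2/\log n<8$. Let the outliers be i.i.d. $\mathcal{CN}(0,\mathbf I_N)$, independent of the rest, and let the columns be in uniformly random order. Then every rule, even one knowing $\boldsymbol\Lambda$ and $m$, finds $\mathcal I$ with probability tending to zero.*

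Condition (5) holds whenever the spectrum of $\mathbf C_N$ has a limit other than a point mass. A majority of model-fitting samples is necessary. Without it, the outliers could contain a second copy of the model with its own eigenvectors.

The outliers cannot be allowed to depend on all the data. Indeed, draw $\mathbf C'$ from the posterior law of $\mathbf C_N$ given the model-fitting samples, and draw the outliers from $\mathcal{CN}(0,\mathbf C')$. All $n$ columns are then exchangeable, so $\mathcal I$ cannot be found. A limited dependence is nonetheless tolerated.

**Corollary 1 (Leaked Samples)** *In Theorem 2(a), let the outliers instead be arbitrary functions of independent randomness and of $s$ prescribed model-fitting samples, where $s=o(n\delta^2/\log^2n)$. Then w.h.p. $\mathcal T$ contains no outlier and contains the other $m-s$ model-fitting samples.*

## 4. NUMERICAL DISCUSSION

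We evaluate the criteria on the example of [3], where $[\mathbf C_N]_{ij}=.9^{|i-j|}$ and $N=100$. The values are closed-form evaluations, not simulations. The screening levels of Section 2 were chosen for the proofs and are not tuned to this size.

The first outlier in [3] is the all-ones vector. It receives weight $6.42$ or $1.00$ there, depending on the weight function, against about $1$ for a clean sample. The second is the vector of alternating signs. We find
$$\lambda\simeq9.08,\qquad \rho_1\simeq17.2,\qquad \rho_2\simeq0.058 .$$
As $N\to\infty$, both distances $|\rho_j-\lambda|$ tend to about $9.47$, while $\delta$ tends to about $8.53$. Theorem 1 thus applies with the automatic margin. Both outliers are asymptotically removed, as is any mixture of copies of them and of white outliers with $\varepsilon<1/2$.

Now replace $.9$ by $r=r_N\to0$ and rotate the eigenvectors at random. Then $\delta\sim2r^2$, and for $\varepsilon>0$ Theorem 2 places the transition at
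$$r=(2\log n/m)^{1/4}.$$
At this level, the two fixed-point quantities of [3, Corollary 1] for white outliers have a ratio tending to one. Maronna's estimator then weights outliers and clean samples alike, although just above the transition they can be separated without error.

## 5. CONCLUSION

For Gaussian data with bounded spectrum and uniformly distributed eigenvectors, the oracle can be recovered exactly and efficiently from a minority of independently chosen outliers, under condition (5). Near the identity, and with a positive fraction of outliers, this condition is sharp. The need for strong correlation observed in [3] is therefore a limitation of M-estimators rather than of the problem. We have not determined the threshold for spectra with a few eigenvalues far from one, where (5) is only shown to be sufficient.

## A. PROOFS OF THE RESULTS

We write $\mathbf C=\mathbf C_N$ and take $n$ large. The letter $\kappa$ denotes positive constants, independent of $n$ and of the outliers, that may change from line to line. The sub-exponential norm is $\|\cdot\|_{\psi_1}$.

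We use two standard facts about $\mathbf x\sim\mathcal{CN}(0,\mathbf I_N)$. For Hermitian $\mathbf B$ and $|\theta|\|\mathbf B\|\le1/2$,
$$\log\mathbb Ee^{\theta(\mathbf x^\dagger\mathbf B\mathbf x-\operatorname{tr}\mathbf B)}=\tfrac12\theta^2\|\mathbf B\|_F^2\,\big(1+O(|\theta|\|\mathbf B\|)\big). \tag{6}$$
For an $L$-Lipschitz function $f$,
$$\mathbb Ee^{\theta(f(\mathbf x)-\mathbb Ef)}\le e^{\theta^2L^2/4}. \tag{7}$$
By (6), a vector $\mathbf y\sim\mathcal{CN}(0,\mathbf C)$ satisfies $N/2\le\|\mathbf y\|^2\le2N$ except with probability $e^{-N/\kappa}$.

### A.1. Two concentration lemmas

**Lemma 1** *Let $\mathbf y\sim\mathcal{CN}(0,\mathbf C)$, $\mathbf u=\mathbf y/\|\mathbf y\|$ and $X=N\mathbf u^\dagger\mathbf M\mathbf u-\operatorname{tr}\mathbf{CM}$, with $\mathbf M$ Hermitian. Then $\|X\|_{\psi_1}\le\kappa\|\mathbf M\|_F$. If $\mathbf M=\mathbf v\mathbf v^\dagger$ with $\|\mathbf v\|=1$, and $\rho=\mathbf v^\dagger\mathbf C\mathbf v$, then $|\mathbb EX|\le\kappa N^{-1/2}$ and, for $|\theta|\le1/\kappa$,*
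$$\log\mathbb Ee^{\theta X}\le\tfrac12\theta^2\rho^2+\kappa\big(|\theta|N^{-1/2}+|\theta|^3\big). \tag{8}$$

*Proof.* Put $\mathbf M'=\mathbf M-N^{-1}\operatorname{tr}(\mathbf{CM})\mathbf I_N$. Then $\operatorname{tr}\mathbf{CM}'=0$, $\|\mathbf M'\|_F\le\kappa\|\mathbf M\|_F$ and $X=(N/\|\mathbf y\|^2)\,\mathbf y^\dagger\mathbf M'\mathbf y$. On $\|\mathbf y\|^2\ge N/2$, apply (6). The complement has probability at most $e^{-N/\kappa}$, and $|X|\le\kappa N\|\mathbf M\|_F$ always. This proves the first claim.

In the rank-one case, $|\mathbf v^\dagger\mathbf y|^2-\rho$ has mean $0$ and variance $\rho^2$. It differs from $X$ by $|\mathbf v^\dagger\mathbf y|^2(N/\|\mathbf y\|^2-1)$, whose $L^2$ norm is $O(N^{-1/2})$ by the same splitting. A third-order Taylor bound gives (8). ∎

We next use the following consequence of [15, Theorem 1]. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\mathbb R^n$ be independent, and let $\psi\ge1$. Suppose that $\|\mathbf z^{\mathsf T}\boldsymbol\xi_i\|_{\psi_1}\le\psi$ for all $i$ and all unit $\mathbf z$, and that $\mathbb P(\max_i\|\boldsymbol\xi_i\|>\psi\sqrt n)\le e^{-\sqrt n}$. Then $\|\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\mathsf T}\|\le\kappa\psi^2n$ except with probability $2e^{-\sqrt n/\kappa}$. No centering is needed, since random signs can be inserted.

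**Lemma 2** *Take at most $n$ deterministic unit vectors $\mathbf v_j$ with $\max_j\sum_l|\mathbf v_j^\dagger\mathbf v_l|^2\le b$, and at most $n$ independent copies $\mathbf u_i$ of $\mathbf u$. The matrix with entries $N|\mathbf u_i^\dagger\mathbf v_j|^2-\mathbf v_j^\dagger\mathbf C\mathbf v_j$ has squared norm at most $\kappa bn$, except with probability $2e^{-\sqrt n/\kappa}$.*

*Proof.* Add samples and zero columns to make the matrix $n\times n$, and call its rows $\boldsymbol\xi_i$. The Gram matrix of the $\mathbf v_j\mathbf v_j^\dagger$ has norm at most $b$. Hence $\|\sum_jz_j\mathbf v_j\mathbf v_j^\dagger\|_F^2\le b$ for unit $\mathbf z$, and Lemma 1 gives $\|\mathbf z^{\mathsf T}\boldsymbol\xi_i\|_{\psi_1}\le\kappa\sqrt b$.

By the same Gram bound, the seminorm $f(\mathbf y)=(\sum_j|\mathbf v_j^\dagger\mathbf y|^4)^{1/4}$ is $b^{1/4}$-Lipschitz. Also $\mathbb Ef\le\kappa n^{1/4}$. By (7), $f\le\kappa(bn)^{1/4}$ except with probability $e^{-2\sqrt n}$. Finally,
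$$\|\boldsymbol\xi_i\|\le(N/\|\mathbf y_i\|^2)f(\mathbf y_i)^2+\kappa\sqrt n .$$
The quoted result therefore applies with $\psi=\kappa\sqrt b$. ∎

### A.2. Proof of Theorem 1

The first three steps establish properties that hold w.h.p. The last two are deterministic given these properties.

*Step 1: screening keeps $\mathcal I$.* Let $\mathcal A_1$ be the set of outliers $j$ with $K_{jl}\le\log^2n$ for all outliers $l$. Let $\mathcal A_2=\{j\in\mathcal A_1:\sum_{l\in\mathcal A_1}K_{jl}\le Rn\}$. Both sets are deterministic.

By Lemma 1, w.h.p. $K_{ij}\le\log^2n$ for all $i\in\mathcal I$ and all $j$. The first pass then leaves exactly $\mathcal I\cup\mathcal A_1$.

For $i\in\mathcal I$, Bernstein's inequality, conditionally on $\mathbf y_i$, gives
$$\mathbb P\Big(\sum_{l\in\mathcal I}K_{il}>\kappa n\Big)\le e^{-n/\kappa}. \tag{9}$$
The matrix $\mathbf M=\sum_{l\in\mathcal A_1}\mathbf u_l\mathbf u_l^\dagger$ satisfies $\operatorname{tr}\mathbf{CM}\le\kappa n$ and $\|\mathbf M\|_F^2\le\kappa n\log^2n$. By Lemma 1, w.h.p. $\sum_{l\in\mathcal A_1}K_{il}\le\kappa n$ for all $i\in\mathcal I$. Since $R\to\infty$,
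$$\mathcal I\subseteq\mathcal V\subseteq\mathcal I\cup\mathcal A_2. \tag{10}$$

*Step 2: the clean averages separate the samples.* Put $t_j=m^{-1}\sum_{i\in\mathcal I}K_{ij}$ and $h=\sqrt{2\log n/m}$, and fix $\gamma>0$. For an outlier $j$, apply Chernoff's bound with (8) and $\theta=\pm h/(\rho_j+\gamma)$. Uniformly in $j$,
$$\mathbb P\big(|t_j-\rho_j|>(\rho_j+\gamma)h\big)\le n^{-2+\rho_j^2/(\rho_j+\gamma)^2+o(1)}=o(1/n). \tag{11}$$

For $j\in\mathcal I$, let $Q=\mathbf y_j^\dagger(\mathbf C-\lambda\mathbf I_N)\mathbf y_j/N$. This variable is centered, and $\rho_j-\lambda=QN/\|\mathbf y_j\|^2$. Let $\mathcal G$ be the event that $|Q|$ and $|\|\mathbf y_j\|^2/N-1|$ are at most $N^{-1/2}\log^2n$. It has probability $1-o(1/n)$. On $\mathcal G$, we have $\rho_j=\lambda+o(1)$ and $t_j-\lambda=Z+o(h)$, where
$$Z=Q+\frac1m\sum_{i\in\mathcal I\setminus\{j\}}(K_{ij}-\rho_j).$$
Apply (8) conditionally on $\mathbf y_j$, and then (6) to $Q$. For $\theta=O(h)$,
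$$\mathbb E[1_{\mathcal G}e^{\theta mZ}]\le\exp\big(\tfrac12m\theta^2\sigma^2+o(\log n)\big).$$
As in (11), $|t_j-\lambda|\le(\sigma+\gamma)h$ except with probability $o(1/n)$.

Condition (3) says that $\liminf g/(2\sigma h)>1$. Take $\gamma$ small, and use $1\le\lambda\le\sigma$ and $\rho_j\le\lambda+|\rho_j-\lambda|$ in (11). A union bound yields a constant $\gamma_1>0$ such that w.h.p.
$$\begin{aligned}|t_j-\lambda|&\le(\tfrac12-\gamma_1)g&&\text{for all }j\in\mathcal I,\\ |t_j-\lambda|&\ge(\tfrac12+\gamma_1)g&&\text{for all outliers with }|\rho_j-\lambda|\ge g.\end{aligned} \tag{12}$$
Lemma 1, used with rank-one matrices and with $\mathbf M=\mathbf C$, also gives $\mathbb E(t_j-\lambda)^2\le\kappa/n$ for $j\in\mathcal I$. Hence w.h.p.
$$\sum_{j\in\mathcal I}(t_j-\lambda)^2\le R. \tag{13}$$

*Step 3: the clean rows have small covariance.* Let $W_{ij}=K_{ij}-\rho_j$ for $i\in\mathcal I$ and $j\in\mathcal I\cup\mathcal A_2$. By Lemma 2 with $b=1+Rn/N$, the block with columns in $\mathcal A_2$ has squared norm at most $\kappa Rn$ w.h.p.

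The block with columns in $\mathcal I$ has a bounded diagonal. Its off-diagonal part is four times the average, over all $\mathcal P\subseteq\mathcal I$, of its restriction to $\mathcal P\times(\mathcal I\setminus\mathcal P)$. For each $\mathcal P$, condition on the samples in $\mathcal I\setminus\mathcal P$ and apply (9) and Lemma 2. As the norm is always at most $\kappa nN$, each restriction has expected norm at most $\kappa\sqrt n$. By Markov's inequality, the block has squared norm at most $Rn$ w.h.p.

Centering the rows at their mean $\mathbf t=(t_j)_{j\in\mathcal V}$ cannot increase the norm. With (10), this gives
$$\Big\|\sum_{i\in\mathcal I}(\mathbf r_i-\mathbf t)(\mathbf r_i-\mathbf t)^{\mathsf T}\Big\|\le\kappa Rn. \tag{14}$$

*Step 4: accuracy of the robust average.* Let $d(w)=\sum_{i\in\mathcal I}(1-w_i)+\sum_{i\notin\mathcal I}w_i$, and suppose that $d(w)\le n/2$. Let $p$ and $p'$ be the total weights inside and outside $\mathcal I$. Then $p-p'=m-d(w)\ge n/\kappa$. The weighted mean $\boldsymbol\mu_{\mathcal I}$ of the clean rows satisfies
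$$p(\boldsymbol\mu_{\mathcal I}-\boldsymbol\mu)=-\sum_{i\notin\mathcal I}w_i(\mathbf r_i-\boldsymbol\mu),\qquad p(\boldsymbol\mu_{\mathcal I}-\mathbf t)=-\sum_{i\in\mathcal I}(1-w_i)(\mathbf r_i-\mathbf t). \tag{15}$$

In one pass of the loop, let $F$ and $F'$ be the sums of $w_i\tau_i$ inside and outside $\mathcal I$. By (14), (15) and Cauchy–Schwarz,
$$F\le\kappa Rn+p\big(\mathbf v^{\mathsf T}(\boldsymbol\mu_{\mathcal I}-\boldsymbol\mu)\big)^2\le\kappa Rn+(p'/p)F'.$$
If $F>F'$, this implies $F+F'\le\kappa Rn$, which contradicts $F+F'=\|\boldsymbol\Gamma\|>R^2n$. Hence $F\le F'$, and $d(w)$ does not increase.

When the loop ends, (14), (15) and Cauchy–Schwarz give $p\|\boldsymbol\mu-\mathbf t\|\le\kappa R\sqrt{n\,d(w)}$. Thus, if a round starts with $d=|\mathcal T\triangle\mathcal I|\le n/2$, its robust average satisfies
$$\|\boldsymbol\mu-\mathbf t\|^2\le\kappa R^2d/n. \tag{16}$$

*Step 5: the errors contract.* At least $m-n/2$ clean entries of $\boldsymbol\mu$ are at least $\hat\lambda$, and at least as many are at most $\hat\lambda$. By (13) and (16),
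$$(m-n/2)(\hat\lambda-\lambda)^2\le\sum_{j\in\mathcal I}(\mu_j-\lambda)^2\le\kappa R^2 .$$
Since $ng^2\ge\log n$, we get $\hat\lambda-\lambda=o(g)$. In particular $\hat g/g\to1$ for both choices of margin.

By (12), a clean sample or an undisguised outlier in $\mathcal V$ is misclassified only if $|\mu_j-t_j|\ge\gamma_1g/2$. By (16), there are at most $\beta d$ such indices, where
$$\beta=\frac{\kappa R^2}{ng^2}\le\frac{\kappa R^2}{\log n}\to0 .$$
If $s_0$ outliers are disguised, the next round therefore starts with $d'\le s_0+\beta d\le n/2$.

The first round has $d\le n-m\le n/2$. By induction, the last round starts with $d\le2s_0+1$. The number of clean samples and undisguised outliers that it misclassifies is at most $\beta(2s_0+1)\le\kappa R^2/\log n<1$, hence zero. ∎

### A.3. Proof of Theorem 2(a) and Corollary 1

Theorem 2(a) is the case $s=0$ of the corollary. Note that $n^{-1/2}\le\delta\le\kappa$ and $1\le\sigma^2\le1+\kappa\delta$. Thus (5) implies (3) for any $g=(1-o(1))\delta$, also when $m$ is replaced by $m-s$.

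Since $s=o(N)$, (6) and a net argument show that w.h.p. the Gram matrix of the $s$ leaked directions has smallest eigenvalue at least $1/2$. Consider an outlier $j$ with $K_{ij}\le\log^2n$ for every leaked $i$. Write
$$\mathbf u_j=\mathbf p+(1-\|\mathbf p\|^2)^{1/2}\mathbf z,$$
with $\mathbf p$ in the span of the leaked samples and $\mathbf z$ a unit vector orthogonal to it. Then $\|\mathbf p\|^2\le2s\log^2n/N=o(\delta)$.

Given the leaked samples and the outliers, the law of $\mathbf U$ has density proportional to $\exp(-\sum_{i\text{ leaked}}\mathbf y_i^\dagger\mathbf C^{-1}\mathbf y_i)$. The conditional law of $\mathbf C$ is therefore invariant under unitaries fixing the leaked samples. To find the law of $\rho_j$, we may thus take $\mathbf z$ uniform on the unit sphere of the orthogonal complement, independently of $\mathbf C$.

Let $\boldsymbol\Delta=\mathbf C-\mathbf I_N$. Its compression to this complement has trace $O(s)$ and Frobenius norm at most $\sqrt{N\delta}$. Apply Lemma 1 in dimension $N-s$ with identity covariance. Except with probability $O(n^{-2})$,
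$$|\mathbf z^\dagger\boldsymbol\Delta\mathbf z|\le\kappa\big(s/N+\sqrt{\delta/N}\log n\big),\qquad|\mathbf p^\dagger\boldsymbol\Delta\mathbf z|^2\le\kappa\|\mathbf p\|^2\log n/N .$$
Hence w.h.p. $\rho_j=1+o(\delta)$ uniformly over these outliers. So $|\rho_j-\lambda|\ge g$ for a deterministic $g=(1-o(1))\delta$.

Now condition on $\mathbf C$, the leaked samples and the outliers, and count the leaked samples as outliers. Only they can be disguised, and $s\le ng^2/\log n$. Theorem 1 holds along every sequence satisfying its hypotheses, so it applies conditionally and gives the result. ∎

### A.4. Proof of Theorem 2(b)

We first bound the gradient of a unitary integral in spectral norm. The proof uses Schwinger–Dyson identities, as in [16].

**Lemma 3** *Let $\boldsymbol\Theta,\mathbf S$ be traceless Hermitian matrices with $\|\mathbf S\|\le AN$ and $\|\boldsymbol\Theta\|\le1/(4A)$. Put $\delta'=\operatorname{tr}\boldsymbol\Theta^2/N$. Let $\mathbf X=\mathbf U\boldsymbol\Theta\mathbf U^\dagger$, where $\mathbf U$ has density proportional to $e^{\operatorname{tr}\mathbf{XS}}$ with respect to Haar measure. Then, with $\kappa$ depending only on $A$,*
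$$\|\mathbb E\mathbf X-\delta'\mathbf S/N\|\le\kappa\delta'(\|\boldsymbol\Theta\|+1/N).$$

*Proof.* Let $f$ be a polynomial in the entries of $\mathbf X$, and let $\partial_{\mathbf H}$ be the derivative in the direction $[\mathbf H,\mathbf X]$. Invariance of Haar measure gives
$$\mathbb E\big[\partial_{\mathbf H}f+f\operatorname{tr}(\mathbf H[\mathbf X,\mathbf S])\big]=0$$
for skew-Hermitian $\mathbf H$, and so for all $\mathbf H$ by linearity.

Take $\mathbf H=\mathbf e_a\mathbf e_b^\dagger$ and put $Z=\operatorname{tr}\mathbf{XS}$. Use $f=X_{ad}$ and $f=(\mathbf{XBX})_{ad}$, summing over $a$. Then use $f=Z(\mathbf{XS})_{ab}$, summing over $a$ and $b$. We obtain
$$N\,\mathbb E\mathbf X=\mathbb E[\mathbf S\mathbf X^2-\mathbf{XSX}], \tag{17}$$
$$N\,\mathbb E[\mathbf{XBX}]=\mathbb E\big[\operatorname{tr}(\mathbf X^2\mathbf B)\mathbf I_N-\operatorname{tr}(\mathbf{XB})\mathbf X-[\mathbf X,\mathbf S]\mathbf{XBX}\big], \tag{18}$$
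$$N\,\mathbb EZ^2=-\mathbb E\big[(1+Z)\operatorname{tr}([\mathbf X,\mathbf S]\mathbf{XS})\big]. \tag{19}$$

By Cauchy–Schwarz, $\|\mathbb E[\mathbf{XMX}]\|\le\|\mathbb E\mathbf X^2\|\sup\|\mathbf M\|$ for any random $\mathbf M$. The last term of (18) thus has norm at most $2AN\|\mathbf B\|\|\boldsymbol\Theta\|\|\mathbb E\mathbf X^2\|$. With $\mathbf B=\mathbf I_N$, this gives
$$\|\mathbb E\mathbf X^2\|\le2\delta',\qquad\|\mathbb E\mathbf X^2-\delta'\mathbf I_N\|\le4A\delta'\|\boldsymbol\Theta\|. \tag{20}$$

By (19), $z=(\mathbb EZ^2)^{1/2}$ satisfies $z^2\le2A^2N^2\delta'(1+z)$. Hence $z\le\kappa(N^2\delta'+N\sqrt{\delta'})$. Also $\|\mathbb E[Z\mathbf X]\|\le z\sqrt{2\delta'}$.

Now take $\mathbf B=\mathbf S$ in (18), and use (20), $\operatorname{tr}\mathbf S=0$ and $\sqrt{\delta'}\le\|\boldsymbol\Theta\|$. This yields $\|\mathbb E[\mathbf{XSX}]\|\le\kappa\delta'(N\|\boldsymbol\Theta\|+1)$. Inserting this and (20) in (17) proves the lemma. ∎

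We may assume $\delta>0$, since otherwise the data are independent of $\mathcal I$. Let $\mathbf S_{\mathcal J}$ be the sum of the outer products of the columns in $\mathcal J$, and let $\mathbf S^\circ$ denote the traceless part of $\mathbf S$. The likelihood of $\mathcal I=\mathcal J$ is proportional to $e^{G(\mathbf S_{\mathcal J})}$, where
$$G(\mathbf S)=\log\int\exp\operatorname{tr}\big(\mathbf U(\mathbf I_N-\boldsymbol\Lambda^{-1})\mathbf U^\dagger\mathbf S\big)\,d\mathbf U .$$
Maximum likelihood has the largest probability of success. It therefore suffices to show that w.h.p. some exchange of a clean sample with an outlier strictly increases $G$.

*Step 1: expansion of the likelihood.* The matrix $\mathbf I_N-\boldsymbol\Lambda^{-1}$ has normalized trace $-(1+o(1))\delta$. Its traceless part $\boldsymbol\Theta$ has $\delta'=(1+o(1))\delta$ and $\|\boldsymbol\Theta\|\to0$. By Lemma 3, uniformly over $\|\mathbf S\|\le\kappa N$,
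$$\|\nabla G(\mathbf S)+\delta\mathbf I_N-\delta\mathbf S^\circ/N\|=o(\delta). \tag{21}$$

Condition on $\mathcal I$. Fix $\mathcal D\subset\mathcal I$ of size $\lfloor n/\log^4n\rfloor$, put $\mathcal B=\mathcal I\setminus\mathcal D$, and define
$$q(\mathbf y)=\frac{\mathbf y^\dagger\mathbf S_{\mathcal B}^\circ\mathbf y}{N\sqrt m},\qquad\varphi_i(\mathbf y)=G(\mathbf S_{\mathcal I\setminus\{i\}}+\mathbf y\mathbf y^\dagger),\quad i\in\mathcal D .$$
W.h.p. $\|\mathbf S_{\mathcal I}\|\le\kappa N$. Fix $i\in\mathcal D$ and condition on the other clean samples, but not on $\mathbf U$, assuming $\|\mathbf S_{\mathcal I\setminus\{i\}}\|\le\kappa N$. By (21), on the ball $\|\mathbf y\|^2\le2N$,
$$\varphi_i(\mathbf y)=\delta\sqrt m\,q(\mathbf y)+\frac\delta N\mathbf y^\dagger\mathbf S^\circ_{\mathcal D\setminus\{i\}}\mathbf y+\frac\delta{2N}(\|\mathbf y\|^2-N)^2+e_i(\mathbf y),$$
where $e_i$ is $o(\delta\sqrt N)$-Lipschitz. We extend Lipschitz functions beyond the ball by projecting onto it.

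Let $P=\mathcal{CN}(0,\mathbf I_N)$. Call a probability *negligible* if it is smaller than every power of $1/n$. We have $\|\mathbf S^\circ_{\mathcal D\setminus\{i\}}\|_F\le\kappa N|\mathcal D|^{1/2}$. Apply (6) to the two middle terms and (7) to $e_i$. Outside a set of negligible $P$-probability,
$$\varphi_i(\mathbf y)=c_i+\delta\sqrt m\,\big(q(\mathbf y)+o(\sqrt{\log n})\big), \tag{22}$$
where $c_i=\mathbb E_Pe_i$ and the error term is uniform.

*Step 2: the expansion also holds at $\mathbf y_i$.* Under our conditioning, $\mathbf y_i$ has a density $\ell\propto e^{\varphi_i}$ with respect to $P$. By (21), $\varphi_i$ is Lipschitz on the ball with constant $\kappa\delta\sqrt N\le\kappa\sqrt{\log n}$. Let $\bar\varphi$ be its extension, centered under $P$, so that $\ell=\alpha e^{\bar\varphi}$ on the ball for some $\alpha>0$.

By (7), the part of the ball where $\bar\varphi\ge-\log n$ has $P$-probability at least $1/2$. Hence $\alpha\le2n$. Using (7) again, $\mathbb E_P[\ell^2\,1_{\rm ball}]\le n^\kappa$. By Cauchy–Schwarz, a subset of the ball that is negligible for $P$ is negligible for $\mathbf y_i$.

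All clean samples lie in the ball w.h.p. A union bound now shows that w.h.p., for all $i\in\mathcal D$ and all outliers $j$,
$$\varphi_i(\mathbf a_j)-\varphi_i(\mathbf y_i)=\delta\sqrt m\,\big(q(\mathbf a_j)-q(\mathbf y_i)+o(\sqrt{\log n})\big). \tag{23}$$

*Step 3: a favorable exchange exists.* Since $\|\mathbf C-\mathbf I_N\|\to0$, the first two Marchenko–Pastur moments give $\|\mathbf S_{\mathcal B}^\circ\|_F^2=(1+o(1))mN^2$ w.h.p. Moreover,
$$\operatorname{tr}\mathbf C\mathbf S_{\mathcal B}^\circ=\sum_{l\in\mathcal B}\mathbf y_l^\dagger(\mathbf C-\mathbf I_N)\mathbf y_l$$
has mean $|\mathcal B|N\delta$ and variance at most $\kappa N^2$.

Now condition on $\mathbf U$ and the samples in $\mathcal B$. The $q(\mathbf a_j)$ are i.i.d. with mean $0$. The $q(\mathbf y_i)$, $i\in\mathcal D$, are i.i.d., and w.h.p. their mean is $(1+o(1))\delta\sqrt m+o(1)$. In both cases, the matrix of the quadratic form in standard Gaussian coordinates has Frobenius norm $1+o(1)$ and spectral norm $O(m^{-1/2})$.

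Choose $\gamma\in(0,1/2)$ with $\delta\sqrt m\le(2-3\gamma)\sqrt{2\log n}$. By (6) and the Gärtner–Ellis theorem, a deviation from the mean by more than $(1-\gamma)\sqrt{2\log n}$ in a given direction has probability $n^{-(1-\gamma)^2+o(1)}$. Both families have $n^{1-o(1)}$ members, because $\varepsilon>0$. So w.h.p. some outlier $j$ deviates upwards by this amount and some $i\in\mathcal D$ deviates downwards. For this pair,
$$q(\mathbf a_j)-q(\mathbf y_i)\ge(\gamma-o(1))\sqrt{2\log n}.$$
By (23), exchanging $i$ and $j$ strictly increases the likelihood. ∎

## B. REFERENCES

[1] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[3] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

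[4] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[5] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[6] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. IEEE FOCS*, 2017.

[7] M. Rahmani and G. K. Atia, "Coherence pursuit: fast, simple, and robust principal component analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[8] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electron. J. Statist.*, vol. 17, 2023.

[9] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. ACM STOC*, 2017.

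[10] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Being robust (in high dimensions) can be practical," in *Proc. ICML*, 2017.

[11] B. Zhu, J. Jiao, and J. Steinhardt, "Robust estimation via generalized quasi-gradients," *Information and Inference*, vol. 11, 2022.

[12] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] B. Hajek, Y. Wu, and J. Xu, "Information limits for recovering a hidden community," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] T. T. Cai and X. Li, "Robust and computationally feasible community detection in the presence of arbitrary outlier nodes," *Ann. Statist.*, vol. 43, 2015.

[15] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Sharp bounds on the rate of convergence of the empirical covariance matrix," *C. R. Math. Acad. Sci. Paris*, vol. 349, 2011.

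[16] B. Collins, A. Guionnet, and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, vol. 222, 2009.
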